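\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{array}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Z}{{\mathbb Z}}

\begin{document}
\title{Exact Independence Numbers for Fixed Powers of Large Triangular Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The Shannon capacity of a graph $G$ is the growth rate of the independence
numbers $\alpha(G^d)$ of its strong powers. For the cycle $C_n$ and for the
triangular graph $T_n$, counting gives the upper bound
$\lfloor\frac n2\lfloor\frac n2\cdots\lfloor\frac n2\rfloor\cdots\rfloor\rfloor$,
with $d$ factors. For cycles this bound is known not to be tight in general.
We show that for every fixed $d$ and all sufficiently large $n$ it is the
exact value of $\alpha(T_n^d)$. The same holds, with $n/k$ in place of $n/2$,
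for the complement of the Kneser graph on $k$-subsets, for every fixed $k$.
Moreover, the optimum is attained in a subgraph of bounded degree: it
corresponds to a packing of the discrete torus by generalized cubes whose
diameter is bounded in terms of $d$ and $k$. The proof first prescribes the
uncovered cells and then completes the packing locally. Both steps use
decomposition theorems of Keevash.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let the vertices of a graph $G$ be the input symbols of a noisy channel, and
let two symbols be adjacent when the receiver may confuse them. A zero-error
code of length $d$ is then an independent set in the strong power $G^d$. The
largest such code has size $\alpha(G^d)$, and
$c(G)=\sup_d\alpha(G^d)^{1/d}$ is the \emph{Shannon capacity}~\cite{S56}.

The best known test case is the odd cycle $C_n$. Lov\'asz~\cite{L79} found
$c(C_5)$. For longer odd cycles the capacity is unknown, and the lower bounds
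come from constructions and computer searches; see~\cite{MO,PS} and, for
recent work,~\cite{BPZ26,IRCR}. The number $G(d,n)=\alpha(C_n^d)$ is the
maximum number of disjoint cubes of side 2 in the torus $\Z_n^d$. Most of the
upper bounds on $G(d,n)$ for $d\geq3$ in the table of Mathew and
\"Osterg\r{a}rd~\cite{MO} come from the inequality
$G(d,n)\leq\lfloor\frac n2G(d-1,n)\rfloor$ of Baumert \textit{et al.}~\cite{B71}.

This inequality belongs to a more general packing problem, which goes back to
Brouwer and Schrijver~\cite{BS}. Fix $k\geq 2$. A \emph{generalized cube} is a
product $A_1\times\cdots\times A_d$ of $k$-subsets of $\Z_n$, called its
\emph{sides}. It has \emph{width at most} $w$ if each side is contained in $w$
consecutive residues. Figure~\ref{fig:ex} shows an example. Let $T_{n,k}(w)$
be the graph whose vertices are the $k$-subsets of $\Z_n$ that are contained in
$w$ consecutive residues, two of them being adjacent when they intersect.
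Independent sets in $T_{n,k}(w)^d$ are packings of $\Z_n^d$ by generalized
cubes of width at most $w$. At one extreme, $w=k$ gives ordinary cubes, and
$T_{n,2}(2)=C_n$. At the other, $T_{n,k}(n)$ is the complement of a Kneser
graph, and $T_{n,2}(n)$ is the \emph{triangular graph} $T_n$.

\begin{figure}[htbp]
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|c|}\hline
1&5&1&5& \\\hline
 &5&4&5&4\\\hline
1& &1&2&2\\\hline
3&3&4& &4\\\hline
3&3& &2&2\\\hline
\end{tabular}
\end{center}
\caption{Five generalized cubes of width at most 3, with $d=k=2$ and $n=5$}
\label{fig:ex}
\end{figure}

A generalized cube meets $k$ of the $n$ hyperplanes perpendicular to a given
axis, and a packing induces a $(d-1)$-dimensional packing on each of them.
Hence no packing has more than $U_d$ members, where
\begin{equation}
\label{eq:U}
U_0=1,\qquad U_j=U_j(n,k)=\left\lfloor\frac nk\,U_{j-1}\right\rfloor .
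\end{equation}

For $d=2$ and unrestricted width, this bound is attained~\cite{BS}. Much less
is known in higher dimensions, even when $k=2$ and $n$ is large. Ordinary cubes
attain the bound if $n$ is even or $n\equiv1,3\pmod{2^d}$~\cite{B71}, which
covers two of the $2^{d-1}$ odd residue classes. For fixed $d$ they always come
within $O(n^{d-2})$ of it~\cite{Boh05}, but they miss it if $d=3$,
$n\equiv5\pmod 8$~\cite{BHN}. Lattice packings of larger ordinary cubes are
constructed in~\cite{BPZ25}. Generalized cubes were studied by computer by
Mathew, \"Osterg\r{a}rd and Popa~\cite{MOP}. They reached $U_3(7,2)=35$, while
their bounds $\alpha(T_{13}^3)\geq248$ and $\alpha(T_{15}^4)\geq2802$ fall
short of $U_3(13,2)=253$ and $U_4(15,2)=2925$.

Here we solve the generalized problem exactly, in every dimension and every
residue class, once $n$ is large. Cubes of bounded width are enough.

\begin{thm}
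\label{thm:main}
For all $d\geq1$ and $k\geq2$ there is a constant $w_0=w_0(d,k)$ such that
\[
\alpha\bigl(T_{n,k}(w)^d\bigr)=U_d(n,k)\qquad\mbox{whenever }n\geq w\geq w_0 .
\]
In particular, $\alpha(T_n^d)=U_d(n,2)$ for all $n\geq w_0(d,2)$.
\end{thm}

The constant $w_0$ is not explicit and depends on $d$. The theorem therefore
does not determine the Shannon capacity of any graph for which it was unknown,
and it leaves open the case $w=2$ of the odd cycles themselves.

The proof rests on Keevash's theorems on partite hypergraph
decompositions~\cite{K2,K3}, which are quoted below. As is usual for packing
problems in design theory (see, for example,~\cite{CCLW}), we choose the
uncovered part first. Two tasks remain. One is to find a smallest possible set
of uncovered cells that satisfies the divisibility conditions of all dimensions
at once. The other is to use a theorem about dense hypergraphs when each cell
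lies in only a bounded number of admissible cubes. The signed combinations and
alternating sums that we use come from the theory of integral
designs~\cite{GJ,W73}. Removing a sparse partial packing to adjust
divisibility is also a familiar device; compare~\cite{GKLO}.

The rest of the paper has three parts. Section~\ref{sec:holes} constructs the
uncovered set, and Section~\ref{sec:local} shows how to pack its complement.
Section~\ref{sec:results} deduces Theorem~\ref{thm:main}, tabulates the values
and compares them with those for odd cycles. The Appendix translates Keevash's
statements into the form used here.

\section{Prescribing the Holes of a Packing}
\label{sec:holes}

The elements of a box $X=I_1\times\cdots\times I_d$ are called \emph{cells}, and
the cells not covered by a packing are its \emph{holes}. A \emph{$j$-flat} of
$X$ is obtained by fixing $d-j$ coordinates and letting the others vary. A
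1-flat is a \emph{line}. The unit vectors are $e_1,\ldots,e_d$, and $1_S$ is the
indicator function of a set $S$.

A function $F:X\to\Z$ is \emph{divisible} if, for every $j$, its sum over every
$j$-flat is a multiple of $k^j$. A set is divisible if its indicator function
is. A generalized cube meets a $j$-flat in $0$ or $k^j$ cells, so the set
covered by a packing is divisible.

Put $r_j=nU_{j-1}-kU_j\in\{0,\ldots,k-1\}$ and $h_j=n^j-k^jU_j$. A packing of
$\Z_n^d$ has $U_d$ members exactly when it has $h_d$ holes. Since $h_0=0$ and
$h_j=nh_{j-1}+r_jk^{j-1}$, we have
\begin{equation}
\label{eq:h}
h_j=\sum_{i=1}^j r_ik^{i-1}n^{j-i},\qquad h_j\equiv n^j\pmod{k^j}.
\end{equation}

Call a subset of $\Z_n^d$ a \emph{$j$-transversal} if it meets every $j$-flat
exactly once. In the language of codes, this is an MDS code with minimum
distance $j+1$. Formula (\ref{eq:h}) suggests taking as holes an
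$i$-transversal with multiplicity $r_ik^{i-1}$ for each $i$. We shall do so, and
then remove the multiplicities without changing the sum on any line.

\begin{thm}[Keevash~\cite{K2}; {\cite[Theorem 2.4]{K3}}]
\label{thm:kee1}
For every $d\geq2$ there is $\varepsilon>0$ such that the following hold for all
sufficiently large $n$.
\begin{enumerate}
\item[(i)] For $1\leq j\leq d$, there is a $j$-transversal in $\Z_n^d$.
\item[(ii)] Every subset of $\Z_n^d$ with at most one cell on each line and at
most $\varepsilon n$ cells on each $2$-flat is contained in a $1$-transversal.
\end{enumerate}
\end{thm}

The next statement is the case $x(B)=2\Pr(B)$ of the Lov\'asz local lemma.

\begin{thm}[{\cite[Lemma 5.1.1]{AS}}]
\label{thm:lll}
Consider finitely many events, each determined by some members of a family of
independent random variables. Suppose that for each event $B$, the probabilities
of the events sharing a variable with $B$, including $B$ itself, add up to at
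most $1/4$. Then with positive probability none of the events occurs.
\end{thm}

\begin{thm}
\label{thm:holes}
Let $d,k\geq2$, and let $n$ be sufficiently large in terms of $d$ and $k$. There
is a set $H\subseteq\Z_n^d$ of size $h_d$ that has fewer than $k^d$ cells on
each line and whose complement is divisible.
\end{thm}

\begin{proof}
If $r_1=0$, then $k$ divides $n$, all $r_j$ vanish, and we take $H=\emptyset$.
Assume that $r_1\geq1$.

By Theorem~\ref{thm:kee1}(i), there is a $j$-transversal $M_j$ for each
$2\leq j\leq d$. Put
\[
E=\sum_{j=2}^d r_jk^{j-1}1_{M_j}.
\]
Regard $E$ as a collection of \emph{units} $u$, with $E(z)$ units placed at the
cell $z$, and write $z(u)$ for the position of $u$. A 2-flat is contained in a
$j$-flat, so it has at most one cell of $M_j$. Hence every 2-flat carries at
most $k^d$ units.

\smallskip\noindent\emph{Step 1: a random configuration at each unit.}
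Put $b=2^d+k$ and $m=8b^2dk^d$, and assume that $n>2(k+m)$. For every unit $u$,
choose $t_1,\ldots,t_d$ uniformly from $\{k,\ldots,k+m-1\}$, all choices being
independent. Define the \emph{corners} and the \emph{guards} of $u$ by
\[
z_T=z(u)+\sum_{i\in T}t_ie_i\quad(T\subseteq\{1,\ldots,d\}),\qquad
z_{\{1,2\}}-s(e_1+e_2)\quad(1\leq s<k).
\]
Let $O(u)$ consist of the corners with $|T|$ odd, and let $P_0(u)$ consist of
the corners with $|T|$ even and positive. Let $P(u)$ be $P_0(u)$ together with
the guards.

Any two cells of $P(u)$ differ in at least two coordinates. For two corners this
holds because distinct sets of even size differ in at least two elements. A
guard differs from every other cell of $P(u)$ in both of the first two
coordinates.

For distinct units $u$ and $u'$, let $B_{u,u'}$ be the event that some line
meets both $P(u)$ and $P(u')$, or that $O(u)$ meets $O(u')$. We claim that for
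every $u$,
\begin{equation}
\label{eq:lll}
\sum_{u'\neq u}\Pr(B_{u,u'})\leq \frac{b^2dk^d}{m}=\frac18 .
\end{equation}
There are at most $b$ kinds of cells in $O(u)\cup P(u)$, indexed by $T$ or $s$.
A cell of a given kind has the form $z(u)+\xi$, where the law of $\xi$ does not
depend on $u$ and the coordinates of $\xi$ are independent. At least two of
these coordinates are uniform on $m$ values if the cell is in $P(u)$, and at
least one is if the cell is in $O(u)$. So if $B_{u,u'}$ occurs, there are cells
$z(u)+\xi$ and $z(u')+\xi'$ that agree outside some coordinate $i$, where
$\xi_l$ is uniform on $m$ values for some $l\neq i$.

Fix the two kinds and $i$, which can be done in at most $b^2d$ ways, and then
fix such an $l$. Let $\zeta$ have the law of $\xi-\xi'$. This law is the same
for all $u'\neq u$, the coordinates of $\zeta$ are independent, and $\zeta_l$
takes no value with probability greater than $1/m$. The probability of agreement
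outside coordinate $i$, summed over $u'$, is therefore at most
\[
\frac1m\sum_{u'}\Pr\bigl(z(u')\mbox{ and }z(u)+\zeta\mbox{ agree outside
coordinates $i$ and $l$}\bigr).
\]
The sum is the expected number of units on a random 2-flat, so it is at most
$k^d$. This proves (\ref{eq:lll}).

The event $B_{u,u'}$ depends only on the choices made at $u$ and $u'$. By
(\ref{eq:lll}) and Theorem~\ref{thm:lll}, we can fix the choices so that no
$B_{u,u'}$ occurs. Let $O$, $P_0$ and $P$ be the unions of the sets $O(u)$,
$P_0(u)$ and $P(u)$. Each of these is a disjoint union.

\smallskip\noindent\emph{Step 2: completion to a transversal.}
The set $P$ has at most one cell on each line. Every coordinate of a cell of
$P(u)$ exceeds that of $z(u)$ by one of $0,\ldots,k+m-1$, so $P$ has at most
$bk^d(k+m)^{d-2}$ cells on each 2-flat. This number does not depend on $n$. By
Theorem~\ref{thm:kee1}(ii), $P$ is contained in a 1-transversal $M_1$.

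The translates $M_1+se_1$, $0\leq s<k$, are pairwise disjoint 1-transversals.
They are also disjoint from $O$. To see this, let $z_T\in O(u)$; we must show
that $z_T-se_1\notin M_1$. If $T\neq\{1\}$, then the unique cell of $M_1$ on the
line through $z_T$ in direction 1 is the corner
$z_{T\triangle\{1\}}=z_T\pm t_1e_1$. This is not $z_T-se_1$, because
$s<t_1<n-s$. If $T=\{1\}$, then the line through $z_T-se_1$ in direction 2
contains the different cell $z_{\{1,2\}}-s(e_1+e_2)$, which belongs to $P$ and
hence to $M_1$.

\smallskip\noindent\emph{Step 3: the exchange.}
Let $H$ be the disjoint union
\[
H=O\cup(M_1\setminus P_0)\cup\bigcup_{s=1}^{r_1-1}(M_1+se_1).
\]
Since $z_\emptyset=z(u)$ for each unit $u$, we have
\[
1_H=\sum_{s=0}^{r_1-1}1_{M_1+se_1}+E-\sum_u\sum_T(-1)^{|T|}1_{\{z_T\}} .
\]
The alternating sum over the corners of a unit has sum zero on every line.
Hence for every $j$-flat $\Phi$ with $j\geq1$,
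\[
|H\cap\Phi|=\sum_{i=1}^d r_ik^{i-1}|M_i\cap\Phi|
=h_j+\sum_{i=j+1}^d r_ik^{i-1}|M_i\cap\Phi| ,
\]
where we used (\ref{eq:h}) and the fact that $|M_i\cap\Phi|=n^{j-i}$ for
$i\leq j$. The right side is congruent to $n^j$ modulo $k^j$, so the complement
of $H$ is divisible. Taking $j=d$ gives $|H|=h_d$. Taking $j=1$ gives
$|H\cap\Phi|\leq\sum_{i=1}^d(k-1)k^{i-1}<k^d$.
\end{proof}

\section{Local Completion of Packings}
\label{sec:local}

The following theorem would pack the complement of $H$ directly, but with no
control over the widths. We shall instead apply it inside blocks of bounded
size, after making each block divisible.

\begin{thm}[Keevash~\cite{K2}; {\cite[Theorem 3.2]{K3}}]
\label{thm:kee2}
For all $d,k\geq2$ there are $\varepsilon>0$ and $L_0$ with the following
property. Let $L\geq L_0$, and let $X=I_1\times\cdots\times I_d$ with
$L\leq|I_i|\leq2L$ for all $i$. If $Z\subseteq X$ has at most $\varepsilon L$
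cells on each line and $X\setminus Z$ is divisible, then $X\setminus Z$ can be
partitioned into generalized cubes.
\end{thm}

For a finite set $I$, let $\Lambda(I)$ be the group of vectors in $\Z^I$ whose
coordinate sum is a multiple of $k$.

\begin{lem}
\label{lem:span}
For each $i$, let $\mathcal A_i$ be a family of $k$-subsets of $I_i$ whose
indicator vectors generate $\Lambda(I_i)$. Then every divisible function on
$I_1\times\cdots\times I_d$ is an integer combination of the functions
$1_{A_1\times\cdots\times A_d}$ with $A_i\in\mathcal A_i$.
\end{lem}

\begin{proof}
Choose $o\in I_i$ and write $\delta_y=1_{\{y\}}$. Every $v\in\Z^{I_i}$ satisfies
\[
v=\Bigl(\sum_y v(y)\Bigr)\delta_o+\sum_{y\neq o}v(y)(\delta_y-\delta_o).
\]
Expand a divisible function in this way in every coordinate. The coefficient of
a tensor product with exactly $j$ factors of the form $\delta_o$ is a sum over a
$j$-flat, and hence a multiple of $k^j$. The function is thus an integer
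combination of tensor products of vectors $k\delta_o$ and $\delta_y-\delta_o$.
These vectors lie in the groups $\Lambda(I_i)$, and the lemma follows.
\end{proof}

Call a $k$-set of integers \emph{narrow} if it is contained in $k+1$ consecutive
integers, and call a generalized cube narrow if all its sides are. If $I$ is an
interval with more than $k$ elements, its narrow subsets generate $\Lambda(I)$.
Indeed, each $\delta_{y+1}-\delta_y$ is a difference of two narrow sets, these
differences generate the vectors of sum zero, and any one $k$-set has sum $k$.

\begin{thm}
\label{thm:local}
For all $d,k\geq2$ and $C\geq1$ there is $L=L(d,k,C)$ with the following
property. Let $n\geq L$, and let $H\subseteq\Z_n^d$ have at most $C$ cells on
each line. Then $H$ is the set of holes of a packing by generalized cubes of
width at most $4L$ if and only if its complement is divisible.
\end{thm}

\begin{proof}
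Necessity was noted in Section~\ref{sec:holes}. For sufficiency, put
$N=(k+1)^{2(d-1)}$ and $C_0=\lceil C\rceil$, and define for $1\leq i\leq d$
\[
m_i=k^{d-1}(C_{i-1}+2k^2N)+k,\qquad C_i=C_{i-1}+6k^2Nm_i .
\]
Choose an integer $L\geq\max\{m_d,L_0,C_d/\varepsilon\}$, where $\varepsilon$
and $L_0$ come from Theorem~\ref{thm:kee2}. Note that $L>k$.

Identify $\Z_n$ with $I=\{0,\ldots,n-1\}$ and split it into consecutive intervals
$J_1,\ldots,J_s$ with $L\leq|J_a|<2L$. An \emph{$i$-slab} is a box
$J_{a_1}\times\cdots\times J_{a_i}\times I^{d-i}$. The $d$-slabs are called
\emph{blocks}, and the lines of the blocks are called \emph{segments}. We
construct sets $H=Z_0\subseteq Z_1\subseteq\cdots\subseteq Z_d$ such that
\begin{enumerate}
\item[(a)] $Z_i\setminus H$ is a disjoint union of generalized cubes of width at
most $4L$;
\item[(b)] $Z_i$ has at most $C_i$ cells on each segment;
\item[(c)] for every $i$-slab $X$, the set $X\setminus Z_i$ is divisible in $X$.
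\end{enumerate}
These conditions hold for $i=0$. Once they hold for $i=d$,
Theorem~\ref{thm:kee2} packs the remainder of every block, and the proof is
complete.

Suppose that $Z_{i-1}$ is given. Every segment lies in a single $(i-1)$-slab, so
we may treat each $(i-1)$-slab $X$ separately. Write $X=Y\times I$, with
coordinate $i$ placed last, and let $F$ be the indicator function of
$X\setminus Z_{i-1}$.

\smallskip\noindent\emph{Step 1: the cubes to be added.}
For $1\leq a<s$, the function
\[
F_a(y)=\sum_{x\in J_{a+1}\cup\cdots\cup J_s}F(y,x)
\]
is divisible on $Y$, since each $F(\cdot,x)$ is. By Lemma~\ref{lem:span}, it is
an integer combination of narrow $(d-1)$-dimensional cubes $Q\subseteq Y$.
Reducing the coefficients modulo $k$ gives
\begin{equation}
\label{eq:flux}
F_a=\sum_Q\mu_{a,Q}1_Q+kD_a,\qquad 0\leq\mu_{a,Q}<k,
\end{equation}
where $D_a$ is divisible on $Y$. For each $a$ and $Q$, we add to $Z_{i-1}$
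exactly $\mu_{a,Q}$ cubes of the form $Q\times A$, where $A$ has $k-1$ elements
in $J_a$ and one in $J_{a+1}$. We say that these cubes \emph{cross} the $a$th
boundary. Their width is at most $4L$. Let $\sigma(Q)$ be the sum of the least
elements of the sides of $Q$. To spread the new cubes out, we require that
\begin{equation}
\label{eq:window}
(x-\sigma(Q))\bmod L\in\{0,\ldots,m_i-1\}\qquad\mbox{for all }x\in A .
\end{equation}

\smallskip\noindent\emph{Step 2: disjointness.}
We choose the sets $A$ one at a time. An integer lies in at most $(k+1)^2$ narrow
sets, so a cell $y\in Y$ lies in at most $N$ narrow cubes. An interval $J$ among
$J_1,\ldots,J_s$ has at most two boundaries. Hence the new cubes occupy at most
$2k^2N$ cells of the segment $\{y\}\times J$, however they are placed.

It follows that, for given $Q$ and $J$, at most $k^{d-1}(C_{i-1}+2k^2N)$ elements
$x\in J$ are such that $Q\times\{x\}$ meets $Z_{i-1}$ or a cube already chosen.
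At least $m_i$ elements of $J$ satisfy the condition in (\ref{eq:window}). At
least $k$ elements of $J$ are therefore available at every step. So the new cubes
can be chosen disjoint from each other and from $Z_{i-1}$. Let $Z_i$ be the
union of $Z_{i-1}$ and the new cubes. Then (a) holds.

\smallskip\noindent\emph{Step 3: sparsity.}
We have seen that a segment in direction $i$ receives at most $2k^2N$ new cells.
Consider a segment in a direction $l\neq i$, and let $x$ be its $i$th coordinate.
Suppose that a new cube $Q\times A$ meets it. The sides of $Q$ in directions
other than $l$ contain prescribed integers, so there are at most
$(k+1)^{2(d-2)}$ choices for them. Once they are chosen, (\ref{eq:window})
confines the least element of the remaining side to $m_i$ residue classes modulo
$L$. That element also lies in a fixed interval of at most $2L+k\leq3L$ integers,
and it is the least element of $k$ narrow sets. There are thus at most $3Nm_i$
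choices for $Q$. Each gives at most $2k$ new cubes that cross a boundary of the
interval containing $x$, and each cube has at most $k$ cells on the segment. The
segment therefore receives at most $6k^2Nm_i$ new cells, and (b) holds.

\smallskip\noindent\emph{Step 4: divisibility.}
Let $F'$ be the indicator function of $X\setminus Z_i$. It differs from $F$ by a
sum of generalized cubes, so it is divisible on $X$. Define $F'_a$ from $F'$ in
the same way as $F_a$ from $F$, now for $0\leq a\leq s$. We claim that each
$F'_a$ is $k$ times a divisible function on $Y$.

This is clear for $F'_s=0$. The sum of $F'_0$ over a $j$-flat of $Y$, where
$j\geq0$, is the sum of $F'$ over a $(j+1)$-flat of $X$. It is therefore a
multiple of $k^{j+1}$, which proves the claim for $a=0$. Now let $1\leq a<s$. A
new cube $Q\times A$ contributes $1_Q$ to $F_a-F'_a$ if it crosses the $a$th
boundary, $k1_Q$ if it crosses a later boundary, and nothing if it crosses an
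earlier one. The claim then follows from (\ref{eq:flux}).

Finally, consider a $j$-flat of the $i$-slab $Y\times J_a$. If its $i$th
coordinate is fixed, it is a $j$-flat of $X$, and the sum of $F'$ over it is a
multiple of $k^j$. Otherwise it has the form $\Phi\times J_a$ for a $(j-1)$-flat
$\Phi$ of $Y$. The sum of $F'$ over it equals the sum of $F'_{a-1}-F'_a$ over
$\Phi$, which by the claim is a multiple of $k\cdot k^{j-1}$. This proves (c).
\end{proof}

\section{Results}
\label{sec:results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is (\ref{eq:U}). For $d=1$, take $\lfloor n/k\rfloor$ disjoint
intervals. For $d\geq2$, let $L=L(d,k,k^d)$ be given by Theorem~\ref{thm:local}.
Choose $w_0\geq4L$ so large that Theorem~\ref{thm:holes} applies to every
$n\geq w_0$. The set $H$ of that theorem is then the set of holes of a packing by
generalized cubes of width at most $w_0$. This packing has $(n^d-h_d)/k^d=U_d$
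members.
\end{proof}

By (\ref{eq:h}) and induction on $j$, the digit $r_j$ depends only on $n$ modulo
$k^j$. This gives the following form of the result.

\begin{cor}
\label{cor:poly}
For fixed $d$ and $k$ and all sufficiently large $n$, the $d$th strong power of
the complement of the Kneser graph on the $k$-subsets of an $n$-set has
independence number
\[
k^{-d}\Bigl(n^d-\sum_{j=1}^d r_jk^{j-1}n^{d-j}\Bigr).
\]
On each residue class modulo $k^d$, this is a polynomial in $n$.
\end{cor}

Table~\ref{tab:holes} lists the numbers of holes for triangular graphs of large
odd order and $2\leq d\leq4$. For even $n$ there are no holes.

\begin{table}[htbp]
\begin{center}
\caption{Values of $n^d-2^d\alpha(T_n^d)$ for all sufficiently large odd $n$}
\label{tab:holes}
\begin{tabular}{clll}\\\hline
$n\bmod16$&$d=2$&$d=3$&$d=4$\\\hline
1 &${}^a\,n$  &${}^b\,n^2$     &${}^b\,n^3$\\
3 &${}^a\,n+2$&${}^b\,n^2+2n+4$&${}^b\,n^3+2n^2+4n+8$\\
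5 &${}^a\,n$  &${}^c\,n^2+4$   &${}^c\,n^3+4n$\\
7 &${}^a\,n+2$&${}^c\,n^2+2n$  &${}^c\,n^3+2n^2+8$\\
9 &${}^a\,n$  &${}^b\,n^2$     &${}^c\,n^3+8$\\
11&${}^a\,n+2$&${}^b\,n^2+2n+4$&${}^c\,n^3+2n^2+4n$\\
13&${}^a\,n$  &${}^c\,n^2+4$   &${}^c\,n^3+4n+8$\\
15&${}^a\,n+2$&${}^c\,n^2+2n$  &${}^c\,n^3+2n^2$\\\hline
\end{tabular}
\end{center}
\noindent Key to Table~\ref{tab:holes}.\\
\begin{tabular}{ll}
$^a$ & Attained by ordinary cubes~\cite[Theorem 2]{B71}\\
$^b$ & Attained by ordinary cubes~\cite[Theorem 3]{B71}\\
$^c$ & Theorem~\ref{thm:main}
\end{tabular}
\end{table}

The hypothesis on $w$ cannot be dropped. For $n\equiv5\pmod8$, Bohman, Holzman
and Natarajan~\cite{BHN} proved that $G(3,n)\leq n(U_2-1)/2+2$, where $k=2$. The
right side equals $U_3-(n-5)/2$. For $d\geq3$ we have
$G(d,n)\leq(n/2)^{d-3}G(3,n)$ and $U_d\geq(n/2)^{d-3}(U_3-1)$. For large $n$ in
this residue class, Theorem~\ref{thm:main} therefore gives
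\[
\alpha(T_n^d)-\alpha(C_n^d)\geq\Bigl(\frac n2\Bigr)^{d-3}\,\frac{n-7}{2}.
\]

For ordinary cubes, we can also say exactly what the bound (\ref{eq:U}) measures.
A \emph{signed packing} assigns an integer weight, possibly negative, to each
translate of $\{0,\ldots,k-1\}^d$ in $\Z_n^d$, so that every cell is covered with
total weight 0 or 1.

\begin{cor}
\label{cor:signed}
For fixed $d,k\geq2$ and all sufficiently large $n$ coprime to $k$, the maximum
total weight of a signed packing is $U_d(n,k)$.
\end{cor}

\begin{proof}
The hyperplane count that gave (\ref{eq:U}) remains valid with integer weights.
For the other direction, the difference of two consecutive cyclic intervals of
length $k$ is $\delta_{y+k}-\delta_y$. Since $k$ generates $\Z_n$, these
differences generate all vectors of sum zero, so the cyclic intervals generate
$\Lambda(\Z_n)$. Apply Lemma~\ref{lem:span} to the complement of the set $H$ of
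Theorem~\ref{thm:holes}. The result is a signed packing of total weight
$(n^d-h_d)/k^d=U_d$.
\end{proof}

Thus, for fixed $d$ and large odd $n$, every upper bound on $G(d,n)$ below
$U_d(n,2)$ has to use both the nonnegativity of the weights and the fact that the
cubes have width less than $w_0(d,2)$.

\section*{Appendix}
\begin{small}

Theorems~\ref{thm:kee1} and~\ref{thm:kee2} are special cases of Theorems 2.4 and
3.2 of~\cite{K3}, which restate results of~\cite{K2}. Those theorems decompose an
$r$-uniform hypergraph $\mathcal G$, whose vertex classes are large and of
comparable size, into partite copies of a fixed hypergraph $\mathcal H$. They
require $\mathcal G$ to be dense and typical and to satisfy a divisibility
condition.

Typicality asks that any $s'\leq s$ sets of size $r-1$ have, in each vertex
class, the number of common neighbors predicted by the densities, up to a factor
$1\pm s'c$. For densities at least $1/2$, the constants $s$ and $c>0$ can be taken
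to depend only on $\mathcal H$. In each application below, an $(r-1)$-set that
may be extended into a given class is adjacent to all but a fraction at most
$\varepsilon$ of that class. The actual and the predicted proportions of common
neighbors then either both vanish or both lie in $[1-s'\varepsilon,1]$. So
$\mathcal G$ is dense and typical when $\varepsilon$ is small, and only
divisibility has to be checked.

\subsection*{Theorem~\ref{thm:kee1}(i):}
For $j=d$ take one cell, and for $j=d-1$ take the diagonal. Otherwise let
$\mathcal H$ be the complete $(d-j)$-uniform hypergraph on $d$ vertices, and let
$\mathcal G$ be its complete blowup with $d$ classes $\Z_n$. The edges of
$\mathcal G$ are the $j$-flats, and the partite copies of $\mathcal H$ are the
cells. A decomposition is thus a $j$-transversal. The condition
in~\cite[Theorem 2.4]{K3} is that $\mathcal G$ be \emph{balanced}: every partite
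set $e$ of vertices lies in equally many edges of each type that can contain it.
Here this number is $n^{d-j-|e|}$.

\subsection*{Theorem~\ref{thm:kee1}(ii):}
For $d=2$, extend a partial permutation. Otherwise let $\mathcal H$ be the
complete $(d-1)$-uniform hypergraph on $d$ vertices, and let the edges of
$\mathcal G$ be the lines that miss the given set $P$. Suppose that $p(e)$ cells
of $P$ extend the partite set $e$. No two of them share a line, so $e$ lies in
$n^{d-1-|e|}-p(e)$ edges of each type that can contain it. Hence $\mathcal G$ is
balanced. The cells of a decomposition, together with $P$, form a 1-transversal.

\subsection*{Theorem~\ref{thm:kee2}:}
Let $\mathcal H$ be the complete $d$-partite $d$-uniform hypergraph with classes
of size $k$. Let $\mathcal G$ have classes $I_1,\ldots,I_d$ and edge set
$X\setminus Z$. The copies of $\mathcal H$ that respect the classes are the
generalized cubes in $X\setminus Z$. The condition in~\cite[Theorem 3.2]{K3} is
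that every partite set of $d-j$ vertices have degree divisible by $k^j$. This is
our definition of a divisible set.

\end{small}
\end{document}
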